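# Exact Convex Lifting of Planar Multi-phase Piecewise Constant Mumford–Shah Segmentation, and Size Lower Bounds in Two and More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-phase piecewise constant Mumford–Shah segmentation with known region descriptors is equivalent to a convex problem. We study what such an equivalence costs for three or more phases, in the continuous model on the unit cube with descriptors that differ by at most $\lambda$. In the plane we construct a convex lifting of dimension $O(\lambda)$ that satisfies a generalized coarea formula and is exact for all such descriptors. We then consider arbitrary linear and semidefinite programs that have a fixed feasible set, depend affinely on the descriptors, and give the optimal energy within $\varepsilon$. For $\lambda$ above an absolute constant and $\varepsilon\to0$, the least size of such a program is $\varepsilon^{-\Theta(\lambda)}$ in the plane, and at least $\exp(\varepsilon^{-c})$ in every higher dimension. The lower bounds need no complexity assumption and already hold for gray-level images with three fixed gray values.

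## 1 Introduction

The piecewise constant model of Mumford and Shah [21] divides an image into phases by balancing a data term against the size of the interfaces. The problem is non-convex even when the mean values of the phases are known, so a basic question is whether it can be replaced by a convex one.

For *two phases*, Chan, Esedoḡlu and Nikolova [9] showed that it can, by means of the coarea formula. For ordered labels with total variation regularization, Pock et al. [22] obtained the same conclusion after adding one dimension to the domain. This technique is called functional lifting.

For the *multi-phase* model, relaxations were proposed by Zach et al. [24], Lellmann et al. [16], Chambolle, Cremers and Pock [8], and Bae, Yuan and Tai [4]. None comes with a guarantee of exactness for all images. Brown, Chan and Bresson [6] applied functional lifting and reduced exactness to a generalized coarea formula. They observed this formula numerically, but showed that it fails in general. Lellmann, Lenzen and Schnörr [17] proved a coarea inequality that loses a factor of two. Both [6] and [17] cite the NP-hardness of the discrete Potts model as the reason not to expect exactness.

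That argument does not decide the continuous problem. At a fixed fidelity weight $\lambda$, optimal interfaces have bounded mean curvature, and labels cannot vary freely from pixel to pixel. It therefore remains possible that the approach of [6] succeeds with more added dimensions, and we ask how many are needed.

We work on the unit cube, with known descriptors that differ by at most $\lambda\ge1$, and prove three results.

1. In the plane there is an exact convex lifting of dimension at most $42\lambda+189$, for any number of phases. Its coarea formula holds at every feasible point of finite energy. A discrete version with accuracy $\varepsilon$ is a linear program of size $\varepsilon^{-O(\lambda)}$ as $\varepsilon\to0$ (Theorem 3).
2. This size exponent is optimal up to a constant factor. For at least three phases, $\lambda$ above an absolute constant and small $\varepsilon$, every semidefinite program with a fixed feasible set, an objective affine in the descriptors, and accuracy $\varepsilon$ has size at least $\varepsilon^{-c\lambda}$ (Theorem 7).
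3. In dimension three or more, under the same assumptions, the size is at least $\exp(\varepsilon^{-c})$ (Theorem 7). Hence volumetric segmentation has no exact lifting, of any finite dimension, whose discretizations are programs of this kind and converge at a uniform algebraic rate.

Section 2 defines the problem and the programs considered. Section 3 constructs the planar lifting, and Section 4 proves the lower bounds. Section 5 draws consequences and compares them with earlier work, and Section 6 concludes.

## 2 Segmentation problem and convex formulations

Let $\Omega=(0,1)^d$. A *labeling* is a function $u\in BV(\Omega;\{0,\dots,k\})$, and $J_u$ is its jump set. Given region descriptors $g=(g_0,\dots,g_k)$, put

$$E_g(u)=\mathcal H^{d-1}(J_u)+\int_\Omega g_{u(x)}(x)\,dx,\qquad E^*(g)=\min_u E_g(u).$$

The first term is half the sum of the perimeters of the phases in $\Omega$. For $\lambda\ge1$ let

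$$\mathcal G_\lambda=\{g\in L^\infty(\Omega;\mathbb R^{k+1}) : |g_i-g_j|\le\lambda\ \text{ for all } i,j\}.$$

If $g\in\mathcal G_\lambda$, comparison with a constant shows that every minimizer has $\mathcal H^{d-1}(J_u)\le\lambda$.

A *gray image* is a measurable function $I\colon\Omega\to[0,1]$. With the three gray values $0,\frac12,1$, its descriptors are

$$g^I_i=\lambda\,(i/2-I)^2-\lambda I^2,\qquad i=0,1,2. \tag{1}$$

The subtracted term does not depend on the label, and it makes $g^I\in\mathcal G_\lambda$ affine in $I$.

A *program of size $r$* for a convex class of descriptors consists of two objects:

- a nonempty set $Q$, the intersection of the cone of positive semidefinite $r\times r$ matrices with an affine subspace;
- an objective $\ell(g,X)$ that is affine in each argument.

The program has *accuracy* $\varepsilon$ if

$$\Big|\inf_{X\in Q}\ell(g,X)-E^*(g)\Big|\le\varepsilon$$

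for every $g$ in the class. We write $N_{d,k}(\lambda,\varepsilon)$ for the least size of a program with accuracy $\varepsilon$ on $\mathcal G_\lambda$.

A linear program in $r$ nonnegative variables with equality constraints has size $r$. A second-order cone constraint is a semidefinite block, so the usual discretizations of total variation relaxations are included. We do not require locality, a rounding procedure, or an efficient way to construct the program.

We use standard facts on traces, slicing and the chain rule in $BV$ from [2]. The letters $c,C$ denote positive absolute constants.

## 3 An exact lifting in the plane

In this section $d=2$. We cut a minimizer into polygons that contain only two phases each, and use the polygons and their boundary values as lifted coordinates. Cutting along lines with few crossings is an idea from the approximation schemes of Arora [3] and Mitchell [19]. The passage from a recursion to a linear balance law follows Martin, Rardin and Campbell [18].

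### 3.1 Representation by cells

Put $M=\lceil24+6\lambda\rceil$.

- A *cell* $s=(P,b)$ is a nonempty open convex polygon $P\subset\Omega$ with at most six sides, together with a labeling $b$ of $\partial P$ that has at most $M$ jumps on each side. The *root* is $s_0=(\Omega,0)$.
- A *cut* consists of a cell, a chord dividing it into two polygons with at most six sides each, and a labeling of the chord with at most $M$ jumps. It has a parent $s$ and two children $s^-,s^+$, which inherit their boundary labels.
- A *stop* $\gamma=(s,i,j)$ is a cell together with two labels $i<j$.

A cell is described by at most $12+6M$ real parameters and finitely many discrete ones. A cut needs at most $14+7M\le42\lambda+189$ real parameters.

The energy of a labeling $v$ of a cell is

$$e_g(s,v)=\mathcal H^1(J_v\cap P)+\mathcal H^1\big(\{v\ne b\}\cap\partial P\cap\Omega\big)+\int_Pg_v\,dx .$$

At a stop we use the two-phase relaxation of [9]. For $\phi\colon P\to[0,1]$ it is

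$$e_g(\gamma,\phi)=|D\phi|(P)+\int_{\partial P\cap\Omega}\big[(1-\phi)1_{b\ne i}+\phi1_{b\ne j}\big]d\mathcal H^1+\int_P\big[(1-\phi)g_i+\phi g_j\big]dx,$$

with value $+\infty$ outside $BV$. This functional is convex. On binary $\phi$ it is the energy of the corresponding labeling with values $i,j$. The coarea and layer-cake formulas give

$$e_g(\gamma,\phi)=\int_0^1e_g(\gamma,1_{\{\phi>t\}})\,dt. \tag{2}$$

A *tree* is obtained by cutting the root finitely many times and choosing a stop at each leaf. If labelings $v_s$ of the leaves are glued into a labeling $u$ of $\Omega$, then

$$E_g(u)\le\sum_{\text{leaves }s}e_g(s,v_s). \tag{3}$$

Indeed, wherever $u$ jumps across a chord, at least one of its two traces differs from the label of the chord.

### 3.2 The convex problem and its coarea formula

The unknowns are finite nonnegative Borel measures $\mu$ on cuts and $\nu$ on stops, and a Borel function $\phi(x,\gamma)\in[0,1]$. We minimize

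$$F_g(\mu,\nu,\phi)=\int e_g\big(\gamma,\phi(\cdot,\gamma)\big)\,d\nu(\gamma) \tag{4}$$

subject to a balance law between measures on cells, in which $\#$ denotes push-forward:

$$\delta_{s_0}+s^-_\#\mu+s^+_\#\mu=s_\#\mu+s_\#\nu. \tag{5}$$

The law says that every cell produced is either cut or stopped. It holds for the counting measures $\mu_T,\nu_T$ of the cuts and stops of any tree $T$.

The problem is convex in the variables $(\mu,\ \nu,\ \phi\,dx\,d\nu)$. The constraints are linear in these variables. A convex combination of two feasible points, with weights $t_1,t_2$, has $\phi=f_1\phi_1+f_2\phi_2$, where $f_a=t_a\,d\nu_a/d\nu$ and $f_1+f_2=1$. Convexity of $e_g(\gamma,\cdot)$ therefore gives convexity of $F_g$.

**Lemma 1.** *If $(\mu,\nu)$ satisfies (5), there is a random tree $T$, almost surely finite, with $\mathbb E\,\nu_T=\nu$.*

*Proof.* Let $\sigma$ be the common value of the two sides of (5). Disintegrating $\mu$ and $\nu$ over $\sigma$ gives, for $\sigma$-almost every cell, a probability distribution on its cuts and stops. Start at the root and act independently at each cell according to this distribution.

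Let $\sigma_n$ be the expected counting measure of generation $n$. Then $\sigma_0=\delta_{s_0}$ and $\sigma_{n+1}=\mathsf A\sigma_n$ for a positive linear operator $\mathsf A$. Equation (5) reads $\sigma=\sigma_0+\mathsf A\sigma$, so induction gives $\sum_n\sigma_n\le\sigma$. Thus the expected number of cells is finite, and $\mathbb E\,\nu_T\le\nu$.

Integrating the area $|P|$ against (5) gives $\int|P|\,d\nu=1$. The leaves of $T$ tile $\Omega$, so also $\int|P|\,d(\mathbb E\,\nu_T)=1$. Since $|P|>0$, the two measures are equal. □

Lemma 1 and (2) yield the *generalized coarea formula*

$$F_g(\mu,\nu,\phi)=\mathbb E\int_0^1F_g\big(\mu_T,\nu_T,1_{\{\phi>t\}}\big)\,dt. \tag{6}$$

Let $u_{T,t}$ be the labeling obtained by thresholding $\phi$ at $t$ on the leaves of $T$. By (3),

$$F_g(\mu,\nu,\phi)\ge\mathbb E\int_0^1E_g(u_{T,t})\,dt\ge E^*(g). \tag{7}$$

### 3.3 Exactness

Fix $g\in\mathcal G_\lambda$ and a minimizer $u$ of $E_g$. We show that a single tree represents $u$ without loss.

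**Lemma 2.** *Let $P\subset\Omega$ be an axis-parallel rectangle whose longer side, say the horizontal one, has length $a$. Let $h>0$. There is a vertical chord $\{x_1=t\}$ in the middle third of $P$ such that $J_u$ meets it in a null set, the trace of $u$ on it has at most $M$ jumps, and*

$$\mathcal H^1\big(J_u\cap P\cap\{|x_1-t|\le h\}\big)\le2Mh. \tag{8}$$

*Proof.* Replacing $u$ by a constant in $P$ gives $\mathcal H^1(J_u\cap P)\le4a+\lambda a^2\le(4+\lambda)a$. Consider two functions of $t$: the number of jumps on the chord, and the left side of (8) divided by $2h$. Each has integral at most $\mathcal H^1(J_u\cap P)$. The mean of their sum over the middle third is therefore at most $6(4+\lambda)\le M$. So the sum is at most $M$ on a set of positive measure, and almost every $t$ in that set is suitable. □

Extend $u$ and $g$ to $\mathbb R^2$ by repeated even reflection. This creates no jumps on the reflection lines, and the extension minimizes the energy in every unit square. Hence

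$$\mathcal H^1(J_u\cap B)\le\mathcal H^1(J_v\cap B)+\lambda|\{u\ne v\}|$$

whenever $v$ differs from $u$ only in a compact subset of a disc $B$. For planar partitions with this property, the interface is a locally finite union of $C^{1,1}$ curves that meet only at their endpoints, in threes, at angles of $120^\circ$ [10, (1.18)–(1.19) and Theorem 5.2].

Every point of $\overline\Omega$ other than a junction is therefore the center of a disc on which $u$ takes at most two values. At a junction, measure angles from one of the three tangents and draw the lines at $15^\circ$ and $105^\circ$. In a small disc these lines meet the interface only at the junction. Each of their quadrants meets at most one curve, so it contains at most two phases.

Apply Lemma 2 recursively, labeling each chord by the trace of $u$. The diameters of the rectangles tend to zero uniformly. By compactness of $\overline\Omega$, after finitely many steps each rectangle lies in one of the discs above. If that disc is centered at a junction, cut along its two lines wherever they cross the rectangle. The new chords have at most one jump, and the pieces have at most six sides.

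Every leaf now contains at most two phases, and we stop with those labels. All boundary terms vanish, so the resulting feasible point has $F_g=E_g(u)$. Together with (7), this proves exactness.

### 3.4 Discretization

For $0<\varepsilon\le1$ put

$$\rho=\frac{\varepsilon}{8\lambda^2},\qquad h=\Big\lceil\frac{192M}{\varepsilon\rho^2}\Big\rceil^{-1}.$$

Keep only axis-parallel rectangles and chords whose vertices and jump points lie in $h\mathbb Z^2$. There are at most $((k+1)/h)^{CM}$ such cells and cuts. For each cell fix a minimizer $v_s$ of $e_0(s,\cdot)$, the energy without data term. It exists by the direct method and does not depend on $g$.

A stop is now simply a cell. Consider the linear program that minimizes $\sum_s\nu(s)e_g(s,v_s)$ subject to (5) and $\mu,\nu\ge0$. The proof of Lemma 1 applies unchanged, so by (3) its value is at least $E^*(g)$.

For the reverse estimate, cut every rectangle whose longer side exceeds $\rho$, as follows. Take the chord from Lemma 2, move it to the nearest grid line, and round the jumps of its trace to the grid. By (8), each one-sided trace of $u$ on the new chord differs from this labeling on a set of length at most $3Mh$.

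All sides remain at least $\rho/4$, so there are at most $16/\rho^2$ cuts. The boundary terms of $u$ thus total at most $96Mh/\rho^2\le\varepsilon/2$. Summing over the leaves,

$$\sum_se_g(s,u)\le E^*(g)+\varepsilon/2,\qquad\sum_se_0(s,u)\le\lambda+\tfrac12 .$$

In a leaf, choose a side that is not on $\partial\Omega$ and slice perpendicularly to it. On a slice where $u$ and $v_s$ differ, one of them jumps or disagrees with $b$ on that side. Hence

$$|\{u\ne v_s\}\cap P|\le\rho\big(e_0(s,u)+e_0(s,v_s)\big)\le2\rho\,e_0(s,u).$$

Since $e_0(s,v_s)\le e_0(s,u)$, it follows that

$$\sum_se_g(s,v_s)\le E^*(g)+\varepsilon/2+2\lambda\rho(\lambda+\tfrac12)\le E^*(g)+\varepsilon .$$

The following theorem collects what has been proved in this section.

**Theorem 3.** *Let $d=2$, $k\ge1$ and $\lambda\ge1$. Problem (4)–(5) is convex, its constraints do not depend on $g$, and its unknowns are defined on sets of dimension at most $42\lambda+189$. For every $g\in\mathcal G_\lambda$:*

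*(a) every feasible point of finite energy satisfies the coarea formula (6);*

*(b) the minimum is attained and equals $E^*(g)$;*

*(c) for every minimizer, $u_{T,t}$ is a global minimizer of $E_g$ for almost every $(T,t)$.*

*Moreover, for $0<\varepsilon\le1$ there is a linear program of size at most $((k+1)\lambda/\varepsilon)^{C\lambda}$ with accuracy $\varepsilon$ on $\mathcal G_\lambda$.*

## 4 Lower bounds

We now encode a discrete problem in small displacements of a fixed partition. Fine stripes in the image restrict the displacement of an interface to a prescribed set of values. At a triple junction the three displacements must add up to zero. In this way interfaces store numbers and junctions add them.

### 4.1 A discrete problem

Write $[n]=\{1,\dots,n\}$. A *table* $\theta$ is a family of functions $\theta_{pp'}\colon[n]^2\to[-1,1]$, for $1\le p<p'\le m$. For $\alpha\in[n]^m$ put

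$$\Phi_\theta(\alpha)=\sum_{p<p'}\theta_{pp'}(\alpha_p,\alpha_{p'}).$$

Programs for the function $\theta\mapsto\min_\alpha\Phi_\theta(\alpha)$ are defined as in Section 2.

The *psd rank* of a nonnegative matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(X_aY_b)$ with positive semidefinite $r\times r$ matrices $X_a,Y_b$. A *pseudo-density of degree $\kappa$* is a function $D$ on $\{0,1\}^m$ with $\mathbb E D=1$ and $\mathbb E[D\pi^2]\ge0$ for all polynomials $\pi$ of degree at most $\kappa/2$. Here $\mathbb E$ is the uniform average.

We use two results of Lee, Raghavendra and Steurer [15, Theorem 3.8 and Section 5.1]. The second rests on work of Grigoriev [13].

- Let $f\colon\{0,1\}^m\to[0,1]$, and let $D$ be a pseudo-density of degree $\kappa$ with $\mathbb E[Df]<-\eta$, where $0<\eta\le1$. For $n\ge2m$, the matrix $f(z_S)$, indexed by $m$-subsets $S\subset[n]$ and $z\in\{0,1\}^n$, has psd rank at least
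$$\Big(\frac{c\,\eta\,n}{\kappa m^2\|D\|_\infty\log n}\Big)^{\kappa/4}\Big(\frac{\eta}{\|D\|_\infty}\Big)^{3/2}\sqrt{\mathbb Ef}.$$
- For odd $m\ge3$ there is a pseudo-density of degree $m-1$ with $\|D\|_\infty\le m^{3/2}$ and $\mathbb E[D(z)(2\sum_pz_p-m)^2]=0$.

**Lemma 4.** *Let $m\ge3$ be odd and $n\ge2m$. If a program of size $r$ gives $\min_\alpha\Phi_\theta(\alpha)$ within $1/10$ for every table $\theta$, then*

$$r+m^2n^2+2\ge\frac c{m^6}\Big(\frac{cn}{m^7\log n}\Big)^{(m-1)/4}. \tag{9}$$

*Proof.* Fix $\alpha$. For every $\theta$ we have $\inf_X\ell(\theta,X)-\Phi_\theta(\alpha)\le1/10$. The tables form a compact cube, so the minimax theorem [23] gives $X_\alpha\in Q$ with $\ell(\theta,X_\alpha)\le\Phi_\theta(\alpha)+3/20$ for all $\theta$.

For $z\in\{0,1\}^n$ let $\theta^z_{pp'}(a,a')=(2z_a-1)(2z_{a'}-1)$. Since $m$ is odd,

$$2\Phi_{\theta^z}(\alpha)+m=\Big(2\sum_pz_{\alpha_p}-m\Big)^2\ge1 .$$

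Define $f(z_1,\dots,z_m)=m^{-2}\big((2\sum_pz_p-m)^2-\frac12\big)$. Then

$$\frac{m^2}2f(z_{\alpha_1},\dots,z_{\alpha_m})=\Big[\Phi_{\theta^z}(\alpha)+\frac3{20}-\ell(\theta^z,X_\alpha)\Big]+\Big[\ell(\theta^z,X_\alpha)+\frac{m-1}2+\frac1{10}\Big].$$

For fixed $\alpha$, the first bracket is the value at $\theta^z$ of a nonnegative affine function on the cube of tables. Such a function is a nonnegative combination of $1$ and the functions $1\pm\theta_{pp'}(a,a')$. So this bracket has psd rank at most $m^2n^2+1$.

For fixed $z$, the second bracket is the value at $X_\alpha$ of an affine function that is nonnegative on $Q$. Slater's condition holds in the smallest face of the semidefinite cone containing $Q$. By duality, the function equals $\operatorname{tr}(XY_z)+y_z$ on $Q$, with $Y_z\succeq0$ and $y_z\ge0$. So this bracket has psd rank at most $r+1$.

Psd rank is subadditive. Restrict to increasing $\alpha$ and apply the two quoted results with $\eta=1/(4m^2)$, noting that $\mathbb Ef\ge1/(2m)$. This gives (9). □

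### 4.2 A calibrated honeycomb

Until the end of Section 4.4, $d\in\{2,3\}$ and the domain is $\Omega_L=(0,L)^d$ with $L\ge30$. The weight in (1) is an absolute constant $\lambda_0$, chosen below.

Color the regular honeycomb with unit edges properly by $0,1,2$. Keep the colors of the hexagons at distance at least $1$ from the complement of $(0,L)^2$, and give everything else the color $0$. Where exactly two colors meet at a vertex, round the corner by a circular arc tangent to both edges at distance $1/4$ from the vertex. Call the resulting labeling $u_0$. A vertex with three colors is a *junction*, and an edge is *full* if both its ends are junctions.

We construct a Lipschitz version of a paired calibration [14], in the manner of Fischer, Hensel, Laux and Simon [11]. At a point of an interface, let $i$ and $j=i+1\pmod3$ be the adjacent phases and let $l$ be the third. Let $\mathbf n$ be the unit normal from $i$ to $j$. Let $\varrho$ be the distance to the nearest junction and $\mathbf e$ the unit vector pointing away from it. Put

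$$\xi_i=-\frac{\mathbf n}2+\beta\mathbf e,\qquad\xi_j=\frac{\mathbf n}2+\beta\mathbf e,\qquad\xi_l=-2\beta\mathbf e,\qquad\beta=\frac{(1-4\varrho)_+}{2\sqrt3}.$$

At a junction the three definitions agree, because each $\xi_a$ has length $1/\sqrt3$ and bisects the sector of phase $a$.

Near a full edge use coordinates $s\in(0,1)$ along the edge and $t$ along $\mathbf n$, and write $\varrho=\min(s,1-s)$. Extend $\xi$ to the rhombus $\{|t|\le\varrho/2\}$, independently of $t$. On this rhombus,

$$\xi_j-\xi_i=\mathbf n,\qquad|\xi_l-\xi_i|=|\xi_l-\xi_j|=\tfrac12\sqrt{1+3(1-4\varrho)_+^2}\le1-\varrho. \tag{10}$$

Set $\xi=0$ on the boundary of the square. The pieces on which $\xi$ is now defined meet only at junctions, at fixed positive angles, so $\xi$ is Lipschitz with an absolute constant. Extend it to the square by Kirszbraun's theorem, and project its values onto the convex set $\{|\xi_a-\xi_b|\le1\text{ for all }a,b\}$.

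When $d=3$, extend $u_0$ and $\xi$ independently of the third coordinate $z$, keeping $\xi$ horizontal. Fix an absolute integer $K\ge1$ with $|\operatorname{div}(\xi_a-\xi_b)|\le K$ for all $a,b$, and put $\lambda_0=20K$.

For a labeling $u$, let $\nu$ now denote the normal of $J_u$ pointing toward the trace $u^+$. Define the *excess* by

$$\chi=1-(\xi_{u^+}-\xi_{u^-})\cdot\nu\ge0,\qquad\mathcal X(B)=\int_{J_u\cap B}\chi\,d\mathcal H^{d-1},$$

and put $G_a=g_a-\operatorname{div}\xi_a$. The excess of $u_0$ vanishes. Applying the divergence theorem in each phase gives the relative energy identity (compare [11, Lemma 9])

$$E_g(u)-E_g(u_0)=\mathcal X(\Omega_L)+\int_{\Omega_L}(G_u-G_{u_0})\,dx. \tag{11}$$

### 4.3 Wires and nodes

We will select some full edges. A *sheet* is a selected edge if $d=2$, and its product with $(0,L)$ if $d=3$. *Wires* are disjoint open subsets of sheets.

A *node* is a junction together with a $z$-interval $Z$ of length $w$, called its window. We require that, on each of the three sheets at the junction, the set $\{s<w\}\times Z$ lies in a wire, where $s$ is measured from the junction. When $d=2$, we put $w=1$ and omit the factor $Z$ throughout.

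Each wire $\omega$ carries a vector $\sigma_\omega\in\{0,\pm1\}^m$. We say that the index $p$ *occurs* on $\omega$ if $\sigma_\omega(p)\ne0$. We need three properties.

- **(W1)** At each node the three vectors add up to zero, and at most two indices occur.
- **(W2)** For each $p$, the wires on which $p$ occurs are connected through nodes.
- **(W3)** For each $p<p'$ there is a wire $\omega_{pp'}$ on which exactly $p$ and $p'$ occur.

**The case $d=2$, with $L\ge10m$.** Identify the honeycomb graph with $\mathbb Z^2$, keeping all horizontal edges and the vertical edges from $(a,b)$ to $(a,b+1)$ with $a+b$ even. Row $b$ is the horizontal path at height $b$. Column $a$ is the zigzag path through the vertices with first coordinate $2a$ or $2a+1$. Each row meets each column in one edge.

Let $C_p$ be the cycle formed by rows $p,m+p$ and columns $p,m+p$. These cycles fit in a square of side $4m$, which we place at the center of the domain. The nodes are the vertices of the cycles. The sheets and the wires are the edges incident to nodes. Let $\sigma_\omega(p)$ alternate between $1$ and $-1$ along the even cycle $C_p$, and vanish elsewhere.

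A vertex lies on one row and one column, hence on at most two cycles. This gives (W1), and (W2) is clear. For (W3), take the edge shared by row $m+p$ and column $p'$.

**The case $d=3$, with $m$ arbitrary.** We use only the three sheets at one central junction, numbered $0,1,2$. They play the role of the pages in a three-page book embedding of a graph [5].

Go through a sequence of windows in order, keeping a stack of open wires on each of the sheets $0$ and $1$. A wire may be opened at one window and closed at a later one. A *stub* is a wire attached to only one window. There are three moves.

- *Create $p$.* Open a wire on sheet $0$ carrying the $p$th unit vector. Put a stub with the opposite vector on sheet $1$, and a zero stub on sheet $2$.
- *Transfer.* Close the top wire of one stack and open a wire with the opposite vector on the other. Put a zero stub on sheet $2$.
- *Swap.* At one window, close the top wires of sheets $0$ and $1$, with vectors $\sigma$ and $\sigma'$, and open a wire with vector $-\sigma-\sigma'$ on sheet $2$. At the next window, close that wire, and open $\sigma'$ on sheet $0$ and $\sigma$ on sheet $1$.

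Reading stack $0$ upward and then stack $1$ downward orders the indices. A transfer moves the dividing point between the stacks, and a swap exchanges the two indices next to it. Create all $m$ indices and reverse their order by bubble sort. Wires left open at the end become stubs. This uses $m'\le Cm^2$ windows and swaps every pair, so (W1)–(W3) hold.

To draw the wires, put $w=1/(8m')$ and $Z_a=((2a-1)w,2aw)$. A stub at window $a$ is $(0,w)\times Z_a$. For a wire from window $a$ to window $b$, put $s_1=2(b-a)w$ and take the union of the three rectangles

$$(0,s_1+w)\times Z_a,\qquad(0,s_1+w)\times Z_b,\qquad(s_1,s_1+w)\times\operatorname{conv}(Z_a\cup Z_b).$$

On each sheet the intervals $[a,b]$ are nested or disjoint. Distinct wires on a sheet are therefore at distance at least $w$, and all lie in $\{s\le1/4\}$.

In both dimensions, define

$$a_\omega(\alpha)=\sum_p\sigma_\omega(p)(1+2np)\,\alpha_p,\qquad A_\omega=\{a_\omega(\alpha):\alpha\in[n]^m\}.$$

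**Lemma 5.** *Integers $a_\omega\in A_\omega$ add up to zero at every node if and only if there is a single $\alpha\in[n]^m$ with $a_\omega=a_\omega(\alpha)$ for all $\omega$. The value on $\omega_{pp'}$ determines $(\alpha_p,\alpha_{p'})$.*

*Proof.* Let $p\ne p'$, and suppose that $(1+2np)b+(1+2np')b'=0$ for integers with $|b|,|b'|<n$. Then $b+b'$ is divisible by $2n$, hence zero. So $(p-p')b=0$, and $b=b'=0$. This proves the last assertion.

The "if" part follows from (W1). For the converse, write $a_\omega=a_\omega(\alpha^\omega)$. An index that occurs at a node occurs on exactly two of its wires, with opposite signs. The equation at the node therefore has the form just considered, where $b$ and $b'$ are differences of coordinates of the $\alpha^\omega$, or zero. These differences vanish. By (W2), $\alpha^\omega_p$ is the same on all wires where $p$ occurs. □

### 4.4 The images

**Proposition 6.** *Let $m\ge3$ and $n\ge2$. Let $d=2$ and $L\ge10m$, or $d=3$ and $L\ge30$. Put $q=\lceil C_0(mnL)^2\rceil$ and $\tau=q^{-74}$, where $C_0$ is a large absolute constant. There are an affine map $\theta\mapsto I_\theta$ from tables to gray images on $\Omega_L$ and an affine function $b$ such that, with weight $\lambda_0$,*

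$$\Big|E^*(g^{I_\theta})-b(\theta)-\tau\min_\alpha\Phi_\theta(\alpha)\Big|\le\frac\tau{20}.$$

*Proof.* For large $C_0$ we have $|a_\omega(\alpha)|\le q/2$ and $w\ge1/q$. The number of wires, the total measure of the sheets, and $m^2$ are all at most $q$. Put

$$\delta=q^{-40},\qquad W=q\delta,\qquad\text{so that}\quad\tau=q^6\delta^2 .$$

*Step 1: definition of the image.* Let $S$ be the union of the parts $\{\varrho>100KW\}$ of the sheets, and let $\omega'=\omega\cap S$. Then $|\omega'|\ge q^{-2}/2$. We write points near $S$ as $(y,t)$ with $y\in S$, and call $\mathcal T=S\times(-W,W)$ the *tubes*. The wider sets $S\times(-10W,10W)$ lie in the regions where (10) holds, and are disjoint for distinct sheets.

For $y\in\omega'$ put $U_y(t)=\operatorname{dist}(t,\delta A_\omega)$. Let $\psi$ be the trapezoidal function equal to $1$ on $[-\frac1{10},\frac1{10}]$ and to $0$ outside $[-\frac12,\frac12]$. For $\omega=\omega_{pp'}$ and $y\in\omega'$ put

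$$P_y(t)=\frac\tau{|\omega'|}\sum_{\alpha_p,\alpha_{p'}\in[n]}\theta_{pp'}(\alpha_p,\alpha_{p'})\,\psi\big(t/\delta-a_\omega(\alpha)\big).$$

Set $U_y$ and $P_y$ to zero where they have not been defined, and let $V_y=U_y+P_y$. By Lemma 5 the trapezoids do not overlap. Hence $|P_y|\le\tau/|\omega'|\le W$ and $|V_y'|\le2$.

Outside the tubes put $I_\theta=u_0/2$. Inside them, define $I_\theta$ by the equation

$$g_i-g_j=V_y'(t).$$

As $I$ moves between $i/2$ and $j/2$, the affine function $g_i-g_j$ covers $[-\lambda_0/4,\lambda_0/4]$. So $I_\theta$ takes values in $[0,1]$, and it is affine in $\theta$. The choice $\lambda_0=20K$ and (10) give

$$\begin{aligned}&G_a-G_{u_0}\ge4K\quad\text{for }a\ne u_0&&\text{outside }\mathcal T,\\&|G_a-G_{u_0}|\le21K,\qquad G_i-G_j=V_y'&&\text{in }\mathcal T.\end{aligned} \tag{12}$$

Write $E$ for the energy of this image, and put $b(\theta)=E(u_0)-\int_SV_y(0)\,dy$.

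*Step 2: the upper bound.* Given $\alpha$, define a height function $H$ on the sheets. If $d=2$, let $H=\delta a_\omega(\alpha)$ on $\omega$. If $d=3$, let

$$H(y)=\sum_\omega\delta a_\omega(\alpha)\big(1-2\operatorname{dist}(y,\omega)/w\big)_+,$$

where the sum runs over the wires of the sheet containing $y$. Put $H=0$ on all other interfaces. Then $|H|\le W/2$ and $|\nabla H|\le q^2\delta$.

Within distance $w/2$ of any junction, the three heights do not depend on $s$, and they add up to zero. The three normals $\mathbf n$ also add up to zero. So, for each $z$, the heights are the normal components of a single vector of length at most $W$. Shift the junction by this vector, and replace each sheet by the graph $t=H(y)$, continued to the shifted junction. Call the resulting labeling $u_\alpha$.

In the tubes, the excess of $u_\alpha$ is

$$\int_S\big(\sqrt{1+|\nabla H|^2}-1\big)dy\le q^5\delta^2,$$

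and the volume term of (11) is

$$\int_S\big(V_y(H(y))-V_y(0)\big)dy=\tau\Phi_\theta(\alpha)-\int_SV_y(0)\,dy .$$

All other changes occur within distance $CW$ of the junctions. They affect a volume of at most $CqW^2$ and an interface of measure at most $CqW$, on which $\chi\le C(W+|\nabla H|^2)$. Thus (11) gives

$$E(u_\alpha)\le b(\theta)+\tau\Phi_\theta(\alpha)+C\tau/q. \tag{13}$$

*Step 3: slicing a minimizer.* From now on, $u$ is a minimizer of $E$. For $y\in S$ put

$$h(y)=\int_{-W}^W1_{\{u(y,t)=i\}}\,dt-W .$$

Call $y$ *clean* if $u(y,\cdot)=i$ on $(-W,h(y))$ and $u(y,\cdot)=j$ on $(h(y),W)$. For clean $y$, (12) gives

$$\int_{-W}^W(G_u-G_{u_0})\,dt=V_y(h(y))-V_y(0).$$

For other $y$ this integral is at least $-42KW$. For almost every such $y$, one of the following holds on $(-10W,10W)$.

- The slice jumps from $j$ to $i$ as $t$ increases. At this jump $\chi\ge1$.
- The slice has a jump involving $l$. At this jump $\chi\ge\varrho>100KW$, by (10).
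- The slice is identically $l$. Then $\int_{W<|t|<10W}(G_u-G_{u_0}-1)\,dt\ge54KW$, by (12).

The integral over $y$ of the sum of $\chi$ over the jumps of the slice is at most $\mathcal X(\Omega_L)$. In the first two cases we use half of this excess. Every slice that is not clean then has a net contribution of at least $8KW$, which exceeds $W-V_y(0)$. So (11) yields

$$E(u)-b(\theta)\ge R+\int_{\text{clean}}P_y(h(y))\,dy, \tag{14}$$

where

$$R=\tfrac12\mathcal X(\Omega_L)+|\{u\ne u_0\}\setminus\mathcal T|+W\,|\{y\text{ not clean}\}|+\int_{\text{clean}}U_y(h(y))\,dy .$$

The integral in (14) has absolute value at most $m^2\tau$. Comparing with (13), we obtain

$$R\le Cq^7\delta^2. \tag{15}$$

*Step 4: each wire stores one integer.* We claim that for each wire $\omega$ there is $a_\omega\in A_\omega$ such that

$$y\text{ is clean and }|h(y)-\delta a_\omega|\le\delta/10 \tag{16}$$

for all $y\in\omega'$ outside a set of measure $Cq^{-13}$. The argument is a form of the Modica–Mortola inequality [20].

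Put $\eta=\delta^{1/2}$. In a tube, let $\nu$ be the outer normal of $\{u=i\}$ and let $\nu'$ be its component parallel to the sheet. Where $\varrho>\eta$, we have

$$|\nu'|\le\eta\,\nu\cdot\mathbf n+2\chi/\eta .$$

On an interface with $j$, this follows from $\chi=1-\nu\cdot\mathbf n$ and $|\nu'|\le\sqrt{2\chi}\le\eta+\chi/(2\eta)$. On an interface with $l$, it follows from $\chi\ge\eta$.

Let $B$ be an open subset of a sheet, contained in $\{\varrho>\eta\}$. Integrate the last inequality over the reduced boundary of $\{u=i\}$ in $B\times(-W,W)$. The integral of $|\nu'|$ bounds $|Dh|(B)$. The integral of $\nu\cdot\mathbf n$ is at most $|B|$, because entries and exits alternate along each slice. Hence

$$|Dh|(B)\le\eta|B|+\frac2\eta\,\mathcal X\big(B\times(-W,W)\big). \tag{17}$$

By outer regularity, (17) holds for Borel sets $B$ as well.

Let $B_0\subset\omega'$ consist of the points that are not clean or have $U_y(h(y))>\delta/10$. Then $|B_0|\le10R/\delta$. Choose $\Psi\in C^1(\mathbb R)$ with $|\Psi'|\le2/\delta$, and with $\Psi(t)=a$ whenever $a\in\mathbb Z$ and $|t-\delta a|\le\delta/10$. Outside $B_0$ we have $\Psi'(h)=0$. Apply the chain rule, and use (17) on the union of $B_0$ with a null set carrying the singular part of $Dh$. This gives

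$$|D\Psi(h)|\big(\omega\cap\{\varrho>\eta\}\big)\le\frac2\delta\Big(\eta|B_0|+\frac{4R}\eta\Big)\le CR\,\delta^{-3/2}\le Cq^{-13}.$$

The set $\omega\cap\{\varrho>\eta\}$ is an interval, a rectangle, or a union of three rectangles, each of diameter at most $1$. On each of them, the Poincaré inequality puts $\Psi(h)$ within $Cq^{-13}$ of its mean in $L^1$. Since $\Psi(h)$ is an integer outside $B_0$, it equals an integer nearest to that mean outside a set of measure $Cq^{-13}$.

Adjacent rectangles overlap in area $w^2\ge q^{-2}$, so they give the same integer $a_\omega$. It belongs to $A_\omega$ by the definition of $B_0$. The omitted part of $\omega$ has measure at most $2\eta=2q^{-20}$. This proves the claim.

*Step 5: the integers add up to zero at each node.* Fix a node with junction $v$ and window $Z$, and put $r=q^{-10}$. In the horizontal variables define

$$\zeta(x)=\min\Big\{1,\ \big(2-\max_{\mathbf e}\mathbf e\cdot(x-v)/r\big)_+\Big\},$$

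where $\mathbf e$ runs over the three edge directions at $v$. Let $\perp$ denote horizontal rotation by $90^\circ$. All integrals in this step are restricted to $z\in Z$. We estimate

$$\mathcal F=\int\nabla\zeta\cdot(\xi_u-\xi_{u_0})^\perp\,dx$$

in two ways.

First, the divergence theorem for the fields $\zeta\xi_a$ gives $\int_{J_u}\zeta\,d\mathcal H^{d-1}\le\mathcal X(\Omega_L)+Cr\le Cr$. Also, $|\xi_{u^+}-\xi_{u^-}|\le1$ implies

$$|(\xi_{u^+}-\xi_{u^-})^\perp\cdot\nu|\le\sqrt{2\chi}.$$

Apply the divergence theorem to the fields $\zeta\xi_a^\perp$, for $u$ and for $u_0$, and subtract. These fields are horizontal, so the ends of the window contribute nothing. By the Cauchy–Schwarz inequality and (15),

$$|\mathcal F|\le\int_{J_u}\zeta\sqrt{2\chi}\,d\mathcal H^{d-1}+C\,|\{u\ne u_0\}\cap\operatorname{supp}\zeta|\le C\big(\sqrt{Rr}+R+rW\big)\le Cq^{-3/2}\delta .$$

Second, we compute $\mathcal F$ slice by slice. The complement of the tubes contributes at most $CR/r$ in absolute value. In the tube with direction $\mathbf e$, we have $\nabla\zeta=-\mathbf e/r$ for $r<s<2r$, and $\nabla\zeta=0$ otherwise. A clean slice in this range contributes $(\mathbf e\cdot\mathbf n^\perp)\,h(y)/r$.

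The factor $\mathbf e\cdot\mathbf n^\perp=\pm1$ is the same for all three edges, because their frames differ by rotations. The slices that violate (16) cause an error of at most $Cq^{-13}W/r=Cq^{-2}\delta$. If $a,a',a''$ are the three stored integers, it follows that

$$|\mathcal F|\ge w\delta\big(|a+a'+a''|-\tfrac3{10}\big)-Cq^{-2}\delta .$$

Since $w\ge1/q$, the two estimates give $|a+a'+a''|\le\frac3{10}+Cq^{-1/2}<1$. The sum is therefore zero.

*Step 6: the lower bound.* By Lemma 5 there is $\alpha$ with $a_\omega=a_\omega(\alpha)$ for all $\omega$. At the points of $\omega=\omega_{pp'}$ that satisfy (16), we have $P_y(h(y))=\tau\theta_{pp'}(\alpha_p,\alpha_{p'})/|\omega'|$. The remaining points cause an error of at most $Cq^{-11}\tau$ per wire. So (14) gives

$$E(u)\ge b(\theta)+\tau\Phi_\theta(\alpha)-Cq^{-10}\tau .$$

Together with (13), this proves the proposition when $C_0$ is large. □

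### 4.5 The size of a program

Return to the unit cube, with weight $\lambda\ge\lambda_1:=200\lambda_0$. Dilation by $L=\lambda/\lambda_0$ changes the weight to $\lambda_0$ and multiplies energies by $L^{d-1}$. Let $d\in\{2,3\}$, and suppose that a program of size $r$ has accuracy $\varepsilon$ on gray images. If

$$L^{d-1}\varepsilon\le\tau/20, \tag{18}$$

then by Proposition 6 the objective $\big(L^{d-1}\ell(g^{I_\theta},X)-b(\theta)\big)/\tau$ gives $\min_\alpha\Phi_\theta(\alpha)$ within $1/10$. Hence (9) holds for odd $m$ and $n\ge2m$.

If $d=2$, let $m$ be the largest odd integer not exceeding $L/10$. Then $m\ge19$ and $m\ge c\lambda$. Condition (18) allows $n\ge c(\lambda)\varepsilon^{-1/148}$. For small $\varepsilon$, (9) gives $r\ge n^{m/5}\ge\varepsilon^{-m/750}$.

If $d=3$, then $m$ is unrestricted, and we take $n=m^8$. Condition (18) allows an odd $m\ge c(\lambda)\varepsilon^{-1/1332}$. For small $\varepsilon$, (9) gives $r\ge2^m$.

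If $d>3$, use images that depend on only three coordinates. By slicing, their optimal energy equals the three-dimensional one.

If $k>2$, put $g_i=g_2$ for $i>2$. Merging these labels with label $2$ never increases the energy, so the optimal value is unchanged.

Combining these bounds with Theorem 3, we arrive at the main result.

**Theorem 7.** *There are absolute constants $\lambda_1,c,C>0$ with the following property. Let $\lambda\ge\lambda_1$ and $k\ge2$, and let $\varepsilon>0$ be sufficiently small in terms of $\lambda$ and $k$. Then*

$$\varepsilon^{-c\lambda}\le N_{2,k}(\lambda,\varepsilon)\le\varepsilon^{-C\lambda},$$

*and*

$$N_{d,k}(\lambda,\varepsilon)\ge\exp(\varepsilon^{-c})\qquad\text{for every }d\ge3.$$

*The upper bound is achieved by a linear program. For $k=2$, the lower bounds hold even if accuracy is required only on the descriptors (1) of gray images.*

## 5 Discussion

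### 5.1 Consequences for functional lifting

Consider a lifting of dimension $D$ that is exact for all three-phase gray images with weight $\lambda\ge\lambda_1$. Suppose that its discretizations with mesh $h$ are programs of size $O(h^{-D})$, and that their values converge at a rate $O(h^\beta)$ uniformly in the image, for some $\beta>0$. The implied constants may depend on $\lambda$. Accuracy $\varepsilon$ is then reached with size $O(\varepsilon^{-D/\beta})$.

By Theorem 7, this forces $D\ge c\beta\lambda$ in the plane, and it is impossible for $d\ge3$. The conclusion does not depend on how the labels are represented or on which convex constraints are added. In this sense, the failure of the coarea formula found in [6] cannot be repaired by a fixed number of extra variables.

Theorem 3 provides an identity of the type considered in [17, Section 2.2], but on a larger space. It does not conflict with the hardness argument given there, because the dimension of that space grows with $\lambda$.

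### 5.2 Connection with earlier lower bounds

Earlier negative results in the continuum concern particular relaxations. Examples are the counterexample in [6] and the gap proved by Carioni and Patrini [7] for the standard lifting of the piecewise smooth functional.

Bounds for all formulations are known for discrete problems. They include the semidefinite bounds of [15], linear bounds for correlation polytopes of graphs [1], and parameterized linear bounds [12]. Lemma 4 is a direct application of [15]. The new step is Proposition 6, which realizes the discrete problem with isotropic perimeter and a weight that stays fixed as the accuracy increases. It also shows that the continuous model itself is NP-hard.

**Proposition 8.** *Fix an integer $\lambda\ge\lambda_1$ and let $d=3$. Given a gray image $I$ that is constant on the voxels of a grid, and $1/\varepsilon$ in unary, it is NP-hard to compute $E^*(g^I)$ within $\varepsilon$.*

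*Proof.* Given a graph on $[m]$, take $n=2$. Put $\theta_{pp'}(a,a')=-1$ if $pp'$ is an edge and $a\ne a'$, and $0$ otherwise. Then $-\min_\alpha\Phi_\theta(\alpha)$ is the size of a maximum cut, and $q$ is polynomial in $m$.

The image $I_\theta$ is constant on polynomially many explicit pieces, bounded by planes and circular cylinders. In polynomial time we can therefore approximate $b(\theta)$, and approximate $I_\theta$ in $L^1$ by a voxel image, to any prescribed inverse polynomial accuracy. Moreover, $|E^*(g^I)-E^*(g^{I'})|\le2\lambda\|I-I'\|_{L^1}$. By Proposition 6, the optimal energy of the voxel image, known within $\tau/(20L^2)$, determines the size of a maximum cut. □

## 6 Conclusion

With known descriptors that differ by at most $\lambda$, planar multi-phase segmentation has an exact convex lifting of dimension $O(\lambda)$, with a generalized coarea formula. For at least three phases and $\lambda\ge\lambda_1$, the smallest programs of accuracy $\varepsilon$ have size $\varepsilon^{-\Theta(\lambda)}$ as $\varepsilon\to0$. In three dimensions, the displacements near a single triple line already force size $\exp(\varepsilon^{-c})$.

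These are worst-case statements. The hard images contain very fine stripes, the constants have not been optimized, and the planar lifting is not proposed as a practical algorithm. We have not determined the best exponent for $d\ge3$, or whether a uniform Lipschitz bound on the image restores polynomial size there.
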